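\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\us}{\mbox{\tt\symbol{95}}}
\newcommand{\Proof}{\noindent{\sc Proof }}

\title{Unification with no need for occur-check,\\ a tight deterministic time bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how fast two terms can be unified when the occur-check is known to be unnecessary. Let $N$ be the size of the terms, and $n$ the number of their nodes that unification has to identify with other nodes. We prove that the worst-case time is $\Theta(\min\{N,\,n\,\alpha(n)\})$, where $\alpha$ is the inverse Ackermann function. This holds for deterministic random access machines with words of $O(\log n)$ bits, so for $N$ polynomial in $n$. The lower bound is unconditional and allows arbitrary instructions. It concerns a single unification, even one that is NSTO (not subject to occur-check).

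In the same model, an algorithm that reads only $O(n)$ nodes needs time $\Omega(N\alpha(N))$ on some inputs of size at most $N$. So Huet's algorithm is optimal among such algorithms. To be linear, an algorithm has to read parts of the terms that it does not unify, as the occur-check does.
\end{abstract}

\section{Introduction}

Prolog systems leave out the occur-check to save time. Without it, a variable is bound to a term in one step, whatever the size of the term. One thus hopes to pay only for those parts of two terms that are matched against each other.

Much is known about when this is correct. The classical criteria \cite{DFT91,AP94,Apt97} establish that no run of a nondeterministic unification algorithm fails on the occur-check. Drabent \cite{Dra21,Dra22} showed that one run free of such a failure is enough: the check may then be dropped, and the equations processed in any order. Here we ask what this freedom is worth. When the check is not needed, how fast can unification be?

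Two classical algorithms give incomparable answers. That of Paterson and Wegman \cite{PW78} takes time linear in the size $N$ of the input. It reads both terms entirely, so it gains nothing from the check being unnecessary. That of Huet \cite{Hue76}, akin to the equivalence test for automata of \cite{HK71}, visits only the $n$ nodes that are identified with other nodes, and their children. We call $n$ the \emph{overlap}. The algorithm employs a union-find structure and, without its final test for cycles, takes time $O(n\,\alpha(n))$. One would like to have the advantages of both, that is, time $O(n)$.

In this paper we prove that this is impossible for deterministic random access machines with words of $O(\log n)$ bits. Running the two algorithms in parallel is optimal, for every combination of $n$ and $N$ that such words can accommodate (Theorem~\ref{th.main}). Moreover, a machine that reads only $O(n)$ nodes cannot be linear even in $N$ (Corollary~\ref{cor.local}).

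To our knowledge, no such bound was known for a single unification. Mannila and Ukkonen \cite{MU86} related \emph{sequences} of unifications to the set union problem. For the latter, inverse Ackermann lower bounds are known for a class of pointer machines \cite{Tar79} and for random access machines \cite{FS89,ABR99,KST02}. The bounds for random access machines require each operation to be finished before the next one is shown. A sequence of operations given in advance is processed in linear time \cite{GT85}, so writing a hard sequence into a pair of terms proves nothing. Chatterjee, Choudhary and Pavlogiannis \cite{CCP18} state an inverse Ackermann lower bound for bidirected Dyck reachability, a problem close to unification of cyclic terms. They rely on the pointer machine bounds for set union, and these do not carry over to our setting.

Section~\ref{sec.problem} states the result. In Section~\ref{sec.adversary} an adversary builds a pair of terms which disclose themselves only gradually, and we prove that the pair does not need the occur-check. In Section~\ref{sec.lower} we show that the adversary defeats any machine. There we use the division into epochs of Fredman and Saks \cite{FS89}, cell sampling \cite{PTW10,Lar12}, and the idea of a short description separating the cells read from those written \cite{PD06,PT11}. Layered random forests like ours appear in \cite{FS89,PT11}. The additional difficulty is that a unification algorithm never has to answer a particular query. It may postpone any equation, and in order to proceed it only has to find one useful equation among many redundant ones.

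\paragraph{Preliminaries.}
We follow the terminology of \cite{Apt97}. MMA is the nondeterministic Martelli-Montanari algorithm \cite[p.\,32]{Apt97}. An equation is \emph{NSTO} if no run of MMA on it halts on the occur-check. The alphabet is fixed and finite, and contains a binary symbol $f$ and constants $\mathsf0,\mathsf1$. We use the list notation, with $[s|s']$ standing for $f(s,s')$. Each \us\ is a fresh variable. We write $[q]$ for $\{0,\ldots,q-1\}$ when $q$ is a number. Logarithms are binary.

An equation is represented by an acyclic graph with two roots, in which each variable is a single node. Its \emph{size} is the number of nodes. Other subterms may be shared too, but our lower bound makes no use of this.

An equivalence on the nodes is \emph{closed} if it relates the roots and, whenever it relates two nodes with the same function symbol, it relates their corresponding children. The \emph{closure} of the equation is the least closed equivalence. A \emph{clash} is a class containing two distinct function symbols. An equation is unifiable iff some closed equivalence has no clash and has an acyclic quotient graph \cite{PW78}. It has a solution in possibly infinite terms iff its closure has no clash \cite{Hue76}.

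Let $A_0(x)=x+1$, and let $A_{j+1}(x)$ be the result of applying $A_j$ to $x$ repeatedly, $x+1$ times. We put $\alpha(n)=\min\{j\mid A_j(1)\geq n\}$.

A \emph{universal hash function} into a set of $R$ values is a random function under which any two distinct arguments collide with probability at most $1/R$. There are such functions whose description is linear in the number of bits of an argument and a value \cite{CW79}.

\section{The problem}
\label{sec.problem}

\begin{definition}\rm
The \emph{overlap} of an equation is the number of nodes whose class in the closure is not a singleton. An equation is \emph{safe} if it is unifiable or its closure has a clash.
\end{definition}
So the safe equations are those on which unification without the occur-check gives the right result. By \cite{Dra21}, an equation is safe as soon as one run of MMA on it does not halt on the occur-check. In particular NSTO equations are safe.

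For instance, an equation $X=s$ with a non-variable $s$ has overlap 2. If it is known to be safe then $s$ need not be read. Otherwise the whole of $s$ may have to be searched for $X$. Thus for arbitrary equations the worst-case time is $\Theta(N)$, however small the overlap.

A \emph{machine} has a fixed number of registers of $w$ bits, including its program counter, and a fixed number of arrays of $w$-bit cells. The arrays are indexed by words and are initially zero. The input is stored in a read-only \emph{heap} of $2^w$ records. The record of a node contains its function symbol, or the tag ``variable'', and the addresses of its children. The other records are arbitrary. The machine starts with the addresses of the roots.

In one step the machine reads one record, or reads or writes one cell, and applies an arbitrary function to its registers. It is deterministic, and may be designed for particular $w$, $n$ and $N$. It only has to say whether the equation is unifiable. We fix a number $\kappa\geq2$. Constants below may depend on $\kappa$, on the alphabet, and on the numbers of registers and arrays.

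\begin{theorem}
\label{th.main}
Let $3\leq n\leq N$ and $2\log N\leq w\leq\kappa\log n$. The least worst-case time in which a deterministic machine decides unifiability of the safe equations of size at most $N$ and overlap at most $n$ is
\[
\Theta(\min\{N,\;n\,\alpha(n)\}).
\]
The same holds if only NSTO equations are considered.
\end{theorem}

The upper bound is obtained from known algorithms. Huet's algorithm keeps a list of pairs of nodes, initially the pair of roots. For each pair it finds the two current classes. If they differ, it unites them. If moreover both contain a function node, it reports a clash or adds the pairs of children to the list. There are fewer than $n$ unions and $O(n)$ finds, which takes time $O(n\,\alpha(n))$ \cite{Tar75}. On a safe equation the answer is right. It remains to alternate the steps of this algorithm with those of \cite{PW78}.

Note that a machine which could \emph{guess} would need only $O(n)$ steps. The nodes met by Huet's algorithm can be numbered so that every class ever formed is an interval. The machine guesses distinct numbers for these nodes, and checks that the united intervals are adjacent. It guesses the result of each find, and checks it against the ends of the interval. So the factor $\alpha(n)$ is caused neither by the amount of input to be read, nor by the cost of verifying a run.

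The lower bound will follow from:

\begin{proposition}
\label{prop.main}
There are constants $c\geq4$ and $\varepsilon>0$ with the following property. Let $r,d$ be powers of two, $m=r^{10}$, and $2\leq d\leq\varepsilon\,\alpha(m)$. Let $\M$ be a machine with $2\log m\leq w\leq2\kappa\log m$. Then there are NSTO equations $E_0,E_1$, and heaps storing them, such that
\begin{enumerate}
\item $E_0$ is unifiable and $E_1$ is not;
\item the runs of $\M$ on the two heaps have a common initial part, which either is the whole of both runs or has at least $dm/c$ steps;
\item both equations have overlap at most $cm$ and size at most $cm+2\rho$, where $\rho\leq dm$ is the number of distinct records read in that part.
\end{enumerate}
\end{proposition}

\section{An adversary producing NSTO equations}
\label{sec.adversary}

The equation is built while the machine runs. We first outline the idea. A forest of variables grows by one level in each of $T$ rounds. From time to time the machine is given a batch of equations, all but one of which follow from the forest. The remaining one forces two long lists to be unified, and the rest of the input hangs at their ends. There are many such lists, too many to be tried at random. So the machine has to locate the exceptional equation.

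One more precaution is needed. Lists that the machine explored in vain must not be unified later, as the wasted work would then become a part of the overlap. This is the purpose of the colours introduced below.

\paragraph{Names instead of addresses.}
Each node will have a \emph{name} of $O(\log m)$ bits, determined by its role in the construction. A variable of the forest is named by its level and coordinates. Any other node is named by the round in which it is created, by the list, tree or chain to which it then belongs, and by its place there. The lists of a round are numbered consecutively. To \emph{inspect} a node is to obtain its label and the names of its children.

We replace $\M$ by a machine $\M'$ which starts with the names of the roots, and inspects only nodes whose names it has received. $\M'$ simulates $\M$, inventing the heap as it goes. Each newly received name gets the least address that has been neither assigned nor read. When $\M$ reads an assigned address, $\M'$ inspects the node. When $\M$ reads any other address, $\M'$ supplies a zero record and marks the address as read.

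With two tables and an increasing counter, $s$ steps of $\M$ are simulated in $O(s)$ steps, using words of $O(\log m)$ bits. Our equations will have $O(dm)$ nodes, and $\M'$ will make at most $dm$ steps. As $2^w\geq m^2$, the nodes without an address can afterwards be put at unused addresses. This gives a heap on which $\M$ behaves as simulated. Until the proof of Proposition~\ref{prop.main}, ``the machine'' means $\M'$.

\paragraph{The forest.}
The number $T\geq d$ of rounds depends only on $d$, and is chosen in Section~\ref{sec.lower}. We assume throughout that $r$ is large compared with $T$. Put
\[
k=r^9,\qquad J=r^3,\qquad m_t=m/(2d)^t,\qquad V_t=[d]^t\times[m_t]\quad(0\leq t\leq T).
\]
So $|V_t|=m/2^t$, and $J$ divides $m_t$. The elements of $V_t$ are the variables of \emph{level} $t$. The \emph{history} of $(\eta,y)\in V_t$ is the word $\eta$, and its \emph{key} is $y\bmod J$.

The adversary follows a \emph{plan} $(g_1,\ldots,g_T)$. Here $g_t\colon V_{t-1}\to[m_t]$ is \emph{balanced}, which means that it takes each value $2d^t$ times. At the end of round $t$ the adversary chooses a colouring of the keys, $\tau_t\colon[J]\to[d]$. We put $\tau_0=0$. The \emph{parent} of $z\in V_{t-1}$ with history $\eta$ and key $i$ is
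\[
(\eta\,\tau_{t-1}(i),\;g_t(z))\in V_t .
\]
By $z^{(t)}$ we denote the ancestor of $z$ at level $t$, possibly $z$ itself. Let $h_t=(2d)^{t^2}$. As the maps are balanced, for $s\leq t$ and $y\in[m_t]$,
\begin{equation}
\label{eq.fibre}
\text{at most $h_t$ variables $z\in V_s$ have $z^{(t)}\in[d]^t\times\{y\}$.}
\end{equation}

\paragraph{The rounds.}
A node whose label is not yet decided is \emph{blank}. Two of the blank nodes form the \emph{gate}. Initially these are the roots. A \emph{checkpoint} is a moment when the machine is about to inspect a node of the gate. To \emph{place} equations $s_1=s'_1,\ldots,s_l=s'_l$ means to turn the two nodes of the gate into $[s_1,\ldots,s_l|v]$ and $[s'_1,\ldots,s'_l|v']$, where the \emph{tails} $v,v'$ are new nodes.

In each round some keys become \emph{spent} in that round. Round 0 lasts until the first checkpoint, and no key is spent in it. Round $t\geq1$ is opened by placing the following equations, with two blank tails as the new gate:
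\begin{itemize}
\item[(a)] $z=z^{(t)}$, for each $z\in V_{t-1}$ whose key was not spent in round $t-1$;
\item[(b)] $z=[\us,\ldots,\us,Y_{t,i}|\us]$, for each $z\in V_t$, where $i$ is the key of $z$ and the variable $Y_{t,i}$ is the $t$-th element of the list;
\item[(c)] $Y_{t,i}=K_{t,i}$, for each $i\in[J]$.
\end{itemize}
Here $K_{t,i}$ is a complete binary tree of $f$-nodes, with leaves indexed by $[J]^2$. For each $j\neq i$, its leaf $(\min(i,j),\max(i,j))$ is blank and begins a \emph{chain} $C_{ij}$ of round $t$. The other leaves are fresh variables. Note that $C_{ij}$ and $C_{ji}$ begin at the same position of their trees, and that no other tree of the round has a chain there.

Chains grow by the \emph{default rule}. When the machine inspects a blank node at depth less than $k$ in a chain, the node becomes $f(\us,v)$, with a new blank $v$. The node at depth $k$ is the \emph{end} of the chain. Unless it belongs to the gate, a blank end becomes a fresh variable when inspected.

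During round $t$, a variable $x\in V_0$ is \emph{live} if for no $s\in\{1,\ldots,t\}$ has the key of $x^{(s)}$ been spent in round $s$. A \emph{batch} is a sequence of $k$ equations $x=z$, with $x\in V_0$ and $z\in V_t$. Such an equation is \emph{true} if $z=x^{(t)}$.

The \emph{trial} of a batch at a checkpoint is the following hypothetical continuation. The batch is placed, with fresh variables as the tails, and the machine runs under the default rule for $dk$ steps, or until it halts. A pair of keys $\{i,j\}$ is \emph{exposed} by the batch if the end of the chain $C_{ij}$ or $C_{ji}$ of round $t$ is inspected before or during the trial.

\begin{definition}\rm
A batch is \emph{legal} for $\{i,j\}$ if its left hand sides are live, all its equations but one are true, and in the remaining equation $x=z$ the variables $z$ and $x^{(t)}$ have the same history and have distinct keys $i,j$, not yet spent in round $t$. It is \emph{hard} if, in addition, it does not expose $\{i,j\}$.
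\end{definition}

At each checkpoint after the opening of round $t$ the adversary acts as follows. Whenever there is a choice, it takes the first possibility in a fixed order.

If a hard batch exists, the adversary places it as in the trial. It declares $i,j$ spent, extends $C_{ij}$ and $C_{ji}$ to their full length, and makes their ends the new gate. The run then agrees with the trial, so the next checkpoint is at least $dk$ steps away.

If no hard batch exists, this is the \emph{final checkpoint} of round $t$, and the round is \emph{closed}. All blank nodes outside the gate become fresh variables. Then $\tau_t$ is chosen so that, of the $f$-nodes produced by the default rule in this round, at most the fraction $1/d$ lie on chains $C_{ij}$ with $\tau_t(i)=\tau_t(j)$. (A random colouring achieves this on average.) If $t<T$ then round $t+1$ is opened. If $t=T$ then the adversary \emph{gives up}.

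The play stops when the machine has halted or has made $dm$ steps. Then the current round is closed. We obtain $E_0$ by turning the nodes of the gate into $\mathsf0,\mathsf0$, and $E_1$ by turning them into $\mathsf0,\mathsf1$. Both equations agree with everything the machine has seen.

In any play at most $dm/(dk)+1=r+1$ batches are placed. A batch and its two chains have $O(k)$ nodes. Opening round $t$ creates $O(tm/2^t+J^3)$ nodes. As $J^3=r^9$ and $T\leq r$, all this amounts to at most $c_0m$ nodes, for an absolute integer constant $c_0$. We call them \emph{basic}. The remaining nodes are created by the default rule, at most two per inspected node.

\begin{lemma}
\label{lemma.nsto}
If the adversary does not give up then $E_0$ is unifiable and $E_1$ is not. Both equations are NSTO and have overlap at most $(c_0+2)m$.
\end{lemma}

\Proof
We first show, by induction, that the closure relates the two nodes of each gate, and hence the two sides of each placed equation. This is obvious for the roots and for tails. Consider a batch of round $t$ with exceptional equation $x=z$. As $x$ is live, equations (a) relate it to $x^{(t)}$. So $x^{(t)}$ is related to $z$. By (b) and (c), $K_{t,i}$ is related to $K_{t,j}$, and thus the ends of $C_{ij}$ and $C_{ji}$ are related. In particular the closure of $E_1$ has a clash.

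Now we construct a closed equivalence for $E_0$. Divide the keys of round $t$ into \emph{groups}. Two keys spent together form a group, and so do all the unspent keys of one colour. A \emph{family} is a connected component of the graph on the variables of the forest whose edges are the equations (a) and those of the placed batches.

Equations (a) form a forest in which each variable with a spent key is a root. True equations of the batches join nothing new. An exceptional equation joins two trees whose roots have the same level and history. It spends the keys of both roots, so no later batch mentions these trees. Hence a family is one tree, or two trees joined in this way.

It follows that \emph{two members of a family at the same level $t\geq1$ have their keys in the same group}. Indeed, if they are the two roots then their keys were spent together. Otherwise their keys are unspent, and the colour of each key is letter number $t+1$ of the history of the roots.

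Let $\sim$ have the following classes.
\begin{enumerate}
\item Each gate is a class, and so is each pair of corresponding cells, or of tails, of the two lists placed at a gate.
\item For a group of round $t$ and a position $\pi$, take the nodes at $\pi$ in the trees $K_{t,i}$ of the group, including their chains down to the ends. For the empty $\pi$ add the variables $Y_{t,i}$ of the group. (A gate formed by two ends is described both here and in item~1.)
\item For a family and a position $\pi$, take the nodes at $\pi$ in the right hand sides of the equations (b) of its members. For the empty $\pi$ add the members. If this set contains some $Y_{t,i}$ then it consists of variables, and is merged into the class of $Y_{t,i}$ from item~2.
\end{enumerate}
By the property just shown, no two groups are merged. The two sides of each placed equation are related by $\sim$, and so are the corresponding children of related $f$-nodes. Thus $\sim$ is closed. It has no clash, as the only constants form the last gate.

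An arc of the quotient graph leads to a deeper position within the same pair of lists, family or group, or from a pair of lists to a family or a group, or from a family to a group. A path leaves a group, and enters a pair of lists, only through a gate. So any cycle passes through a gate. It suffices to show that on any path the gate $G'$ following a gate $G$ is a later one.

This is clear if $G'$ is the pair of tails of $G$. Otherwise $G'$ consists of the ends for a pair $\{i,j\}$ spent in some round $s$. If the path uses an equation (c), then round $s$ was opened at $G$, and we are done. If not, the path passes through the family of a variable mentioned at $G$, and the roots of this family are of level $s$ with keys in $\{i,j\}$. But no equation placed at $G$ mentions a variable whose root has a key spent earlier. So $\{i,j\}$ was spent at $G$ or later, and $G'$ is later than $G$. Hence $E_0$ is unifiable.

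Let $\theta$ unify $E_0$. In any run of MMA on $E_0$ or $E_1$, each equation is solved by $\theta$ after replacing $\mathsf1$ by $\mathsf0$, as the actions of MMA preserve this property. So no equation $X=s$ appears in which $X$ is a proper subterm of $s$. Both equations are NSTO.

Finally, the closure of either equation is contained in $\sim$. If $i,j$ are in different groups then each node of $C_{ij}$ except the first one is alone in its class. So a non-basic node contributing to the overlap lies on a chain $C_{ij}$ with $\tau_t(i)=\tau_t(j)$. By the choice of the colourings there are at most $2dm/d=2m$ such nodes.
$\Box$

\section{Time linear in the overlap is out of reach}
\label{sec.lower}

It remains to show that the adversary can keep the machine busy.

\begin{lemma}
\label{lemma.plan}
If $2\leq d\leq\varepsilon\,\alpha(m)$, for a sufficiently small constant $\varepsilon$, then there are $T$ and a plan for which the adversary does not give up.
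\end{lemma}

The proof is by counting. If the adversary gives up, then at some final checkpoint the machine can test batches while hardly consulting what was written in certain earlier rounds. This yields a description of one of the maps $g_t$ which is too short. We need two combinatorial lemmas.

\paragraph{Epochs.}
A \emph{location} is a memory cell or a name. The content of a name is the label and the children of its node, or ``blank'', or ``absent''. To \emph{probe} a location is to read or inspect it. A name is \emph{written} when its node is created, and when the node ceases to be blank.

A location together with its content is described by $B\log r$ bits, for an integer constant $B$. Let $W_s$ be the number of locations written in round $s$, and let $W(a,b]=\sum_{a<s\leq b}W_s$. There are at most $dm$ steps and $c_0m+2dm$ nodes, so
\[
\textstyle\sum_sW_s\leq\gamma m,\qquad\text{where }\gamma=(2c_0+5)d .
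\]
We put $\beta(a)=(100\,\gamma Bh_a)^2$.

\begin{lemma}
\label{lemma.epochs}
There is $T\leq A_{O(d)}(1)$ such that, for any nonnegative $W_1,\ldots,W_T$ with sum at most $\gamma m$, there exist $0\leq t_0<\cdots<t_{4d}<t\leq T$ satisfying
\[
W(t_{\ell+1},t]\leq\gamma m/\beta(t_\ell)\qquad\text{for all }\ell<4d .
\]
\end{lemma}

\Proof
Let $T_0(a)=a+\beta(a)$. Let $T_{D+1}(a)=a_{\beta(a)}$, where $a_0=a$ and $a_{i+1}=T_D(a_i+1)$. We show by induction on $D$ that for each $a$ there are $a\leq t_0<\cdots<t_D<t\leq T_D(a)$ such that the inequality holds for $\ell<D$, and moreover $W(t_0,t]\leq\gamma m/\beta(a)$.

For $D=0$, one of the $\beta(a)$ rounds following $a$ has $W_t\leq\gamma m/\beta(a)$. Take $t_0=t-1$. For $D+1$, one of the $\beta(a)$ intervals satisfies $W(a_i,a_{i+1}]\leq\gamma m/\beta(a)$. Put $t_0=a_i$. The inductive assumption for $a_i+1$ gives $t_1<\cdots<t_{D+1}<t\leq a_{i+1}$ with $W(t_1,t]\leq\gamma m/\beta(a_i+1)\leq\gamma m/\beta(t_0)$, as required. So we take $T=T_{4d}(0)$.

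To bound $T$, choose $\sigma=O(d)$, $\sigma\geq1$, so that $a+\sigma+2\beta(a)\leq A_3(a+\sigma)$ for all $a$. We claim that $T_D(a)+\sigma\leq A_{2D+3}(a+\sigma)$. This holds for $D=0$. Assume it for $D$, and put $j=2D+3$ and $y=a+\sigma$. Then $a_{i+1}+\sigma\leq A_j(A_j(a_i+\sigma))$. So $T_{D+1}(a)+\sigma$ is at most the result of $2\beta(a)$ applications of $A_j$ to $y$. Both $y$ and $2\beta(a)$ are at most $A_{j+1}(y)$, hence this result is at most $A_{j+1}(A_{j+1}(y))\leq A_{j+2}(y)$. This proves the claim. As $A_j(x+1)\leq A_{j+1}(x)$ for $x\geq1$, we get $T\leq A_{8d+2+\sigma}(1)$.
$\Box$

\medskip
The second lemma is elementary. It will let us recover a map one value at a time.

\begin{lemma}
\label{lemma.peel}
Let $\mathcal G$ be a collection of at least $\binom\nu k$ sets of size $k$, where $\nu\geq k$. There are distinct elements $u_1,\ldots,u_l$, with $l=\nu-k+1$, and sets $G_1,\ldots,G_l\in\mathcal G$, such that $G_e$ contains $u_e$ but none of $u_1,\ldots,u_{e-1}$.
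\end{lemma}

\Proof
The union of $\mathcal G$ has at least $\nu$ elements. So one of them, $u_1$, belongs to at most the fraction $k/\nu$ of the sets. Let $G_1$ be any set containing it. If $\nu>k$, apply induction to the sets without $u_1$. There are at least $(1-k/\nu)\binom\nu k=\binom{\nu-1}k$ of them.
$\Box$

\paragraph{Counting the plans.}
We fix $T$ as in Lemma~\ref{lemma.epochs}. Each of our requirements that $r$ be large holds once $\log\log r$ exceeds a constant multiple of $T^3$. As $T\leq A_{O(d)}(1)$, they all follow from $d\leq\varepsilon\,\alpha(m)$ for a small $\varepsilon$.

\medskip
\Proof (of Lemma~\ref{lemma.plan}) \
Assume that the adversary gives up for every plan. In Steps 1--4 we consider one plan and assign a code to it.

\smallskip\noindent
\emph{Step 1: a rarely probed epoch.}
Take $t_0,\ldots,t_{4d},t$ from Lemma~\ref{lemma.epochs}. Everything below refers to the final checkpoint of round $t$. In particular, later writes are disregarded.

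Let $X$ be the set of live variables. By (\ref{eq.fibre}), a batch reduces their number by at most $2h_Tm/J$. There are at most $r+1$ batches, so $|X|\geq3m/4$. Let $\mathcal Q$ consist of the $k$-element subsets of $X$ whose members have distinct ancestors at level $t$. As $kh_T\leq m/4$,
\[
|\mathcal Q|\geq(m/2)^k/k!\,.
\]
For $S\in\mathcal Q$, let $q(S)$ be the batch of the true equations $x=x^{(t)}$, $x\in S$, in a fixed order. It is not legal, but its trial is defined, and probes at most $dk$ locations.

For $\ell<4d$, consider the locations last written in one of the rounds $t_\ell+1,\ldots,t_{\ell+1}$. These $4d$ sets are disjoint. So for one of them, say $Z$, the trial of $q(S)$ probes at most $k/4$ locations of $Z$, on average over $S\in\mathcal Q$. For the corresponding $\ell$ put $a=t_\ell$, $b=t_{\ell+1}$ and $p=1/\beta(a)$. We call $(a,b,t)$ the \emph{type} of the plan. We have $|Z|\leq\gamma m$, and at most $p\gamma m$ locations have been written after round $b$.

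\smallskip\noindent
\emph{Step 2: sampling.}
Distribute all locations into $8d\gamma m$ buckets by a universal hash function $\varphi$. The \emph{load} of a bucket is the number of locations of $Z$ in it. A bucket is \emph{dirty} if its load is positive. A location outside $Z$ falls into a dirty bucket with probability at most $1/(8d)$. The expected sum of the squared loads is at most $2\gamma m$. By Markov's inequality we can fix $\varphi$ so that this sum is at most $8\gamma m$, and the trial of $q(S)$ probes on average at most $k/4+k/4=k/2$ dirty buckets.

Now \emph{select} each dirty bucket independently with probability $p$. Call $S\in\mathcal Q$ \emph{covered} if all the dirty buckets probed in the trial of $q(S)$ are selected. By convexity, the expected fraction of covered sets is at least $p^{k/2}$. The total load of the selected buckets has mean at most $p\gamma m$. By Hoeffding's inequality it exceeds $2p\gamma m$ with probability at most
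\[
\exp\bigl(-2(p\gamma m)^2/(8\gamma m)\bigr)=\exp(-p^2\gamma rk/4)\leq p^{k/2}/2 .
\]
So we can fix a selection of total load at most $2p\gamma m$ under which at least $p^{k/2}|\mathcal Q|/2$ sets are covered.

\smallskip\noindent
\emph{Step 3: the values to be recovered.}
Replace the members of each covered set by their ancestors at level $a$. We obtain a collection $\mathcal G$ of $k$-element subsets of $V_a$. By (\ref{eq.fibre}), each of them comes from at most $h_a^k$ sets. Thus
\[
|\mathcal G|\geq\frac1{2\,k!}\Bigl(\frac{\sqrt p\,m}{2h_a}\Bigr)^{k}\geq\binom\nu k,
\qquad\text{where }\nu=\Bigl\lfloor\frac{\sqrt p\,m}{4h_a}\Bigr\rfloor .
\]
As $k=m/r$, Lemma~\ref{lemma.peel} applies and gives $u_1,\ldots,u_l$ and $G_1,\ldots,G_l$ with $l\geq\sqrt p\,m/(8h_a)$. Let $S_e$ be a covered set from which $G_e$ comes.

Let $L_e$ be the set of keys occurring in the pairs exposed by $q(S_e)$. To inspect the end of a chain, the machine must first inspect the $k$ nodes above it. So at most $(dm+dk)/k$ pairs are exposed, and $|L_e|\leq4dr$.

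Take a universal hash function $\psi\colon[J]\to[r^2]$. Call $u_e$ \emph{separated} if the key of $u_e^{(t)}$ collides under $\psi$ with no other key from $L_e$. This fails with probability at most $4d/r\leq1/2$. So we can fix $\psi$ and a set $\Phi$ of separated elements with
\[
|\Phi|=\bigl\lceil\sqrt p\,m/(16h_a)\bigr\rceil .
\]

\smallskip\noindent
\emph{Step 4: the code.}
Let $u\in V_a$. Given the colourings and the maps $g_s$ for $s\neq a+1$, the key of $u^{(t)}$ is a function of the value $g_{a+1}(u)\in[m_{a+1}]$. By (\ref{eq.fibre}), at most $h_Tm_{a+1}/J$ values result in the same key. The \emph{rank} of $u$ is the position of $g_{a+1}(u)$ among those that result in the actual key.

The \emph{code} of the plan has three parts.
\begin{itemize}
\item[(A)] The registers, the gate, and $\tau_1,\ldots,\tau_{t-1}$. The keys spent in round $t$, and the chains of round $t$ whose ends have been inspected. The functions $\varphi,\psi$, the sets of dirty and of selected buckets, and the sets $X,\Phi$. The history of $u^{(t)}$, for each $u\in V_a$.
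\item[(B)] The list of the locations written after round $b$, and the list of the locations of $Z$ in selected buckets, all with their contents.
\item[(C)] For $u\in V_a\setminus\Phi$, the value $g_{a+1}(u)$. For $u\in\Phi$, the rank of $u$ and the value of $\psi$ on the key of $u^{(t)}$.
\end{itemize}

\smallskip\noindent
\emph{Step 5: the code determines $g_{a+1}$.}
Consider two plans of type $(a,b,t)$ with the same code, which agree except possibly on their $(a+1)$-st maps, $g$ and $g'$. The two plays coincide until the end of round $a$. Let $u_e,G_e,S_e,L_e$ and the batches $q(S_e)$ be those of the first plan.

We claim that the trial of $q(S_e)$ is the same in both plays. The registers and the gate are the same. So are the names given to new nodes, as (A) determines the number of batches placed in round $t$. It suffices to show that each location probed in the first trial has the same content at both checkpoints.

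If the location was written after round $b$ in one of the plays, this follows from (B). Assume it was not. If its bucket is not dirty, then in neither play has it been written after round $a$. If its bucket is dirty then it is selected, since $S_e$ is covered. In this case the location is either listed in (B) with its content, or again has been written after round $a$ in neither play. This proves the claim. By (A), it follows that $q(S_e)$ exposes the same pairs in both plays.

By (C), $g$ and $g'$ agree outside $\Phi$. We show that $g(u_e)=g'(u_e)$ for $u_e\in\Phi$, by downward induction on $e$. Each element of $G_e$ other than $u_e$ is outside $\Phi$, or is some $u_{e'}$ with $e'>e$. So $g$ and $g'$ agree on it. Hence all the equations of $q(S_e)$ are true in the second play, except possibly the equation $x=z$ with $x^{(a)}=u_e$.

Let $z'$ be the ancestor of this $x$ at level $t$ in the second play, and let $i,j$ be the keys of $z,z'$. By (A), $z$ and $z'$ have the same history. The members of $S_e$ are live in both plays, and the same keys are spent in round $t$. So neither $i$ nor $j$ is spent.

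Assume that $i\neq j$. Then $q(S_e)$ is legal for $\{i,j\}$ in the second play. At a final checkpoint no batch is hard, so it exposes $\{i,j\}$. Thus $j\in L_e$. But $\psi(i)=\psi(j)$ by (C), and $u_e$ is separated, contradiction. So $i=j$. As the ranks are equal too, $g(u_e)=g'(u_e)$. We have shown that $g=g'$.

\smallskip\noindent
\emph{Step 6: there are too few codes.}
Fix a type $(a,b,t)$ and the maps $g_s$ for $s\neq a+1$. Part (A) takes $O((d^2+T\log d)\,m)$ bits, the sets being written as bit vectors. Part (B) has at most $3p\gamma m$ entries. Apart from the lengths of the two lists, it takes at most
\[
3p\gamma mB\log r=\frac{3\sqrt p\,m}{100\,h_a}\log r\leq\frac{|\Phi|}2\log r
\]
bits. Given (A), the number of possibilities for (C) is at most
\[
m_{a+1}^{|V_a|-|\Phi|}\,\bigl(r^2h_Tm_{a+1}/J\bigr)^{|\Phi|}
=m_{a+1}^{|V_a|}\,(h_T/r)^{|\Phi|}.
\]

On the other hand, let $v=|V_a|$ and $s=v/m_{a+1}$. The number of balanced maps $V_a\to[m_{a+1}]$ is $v!/(s!)^{m_{a+1}}\geq(v/3)^v/s^v=(m_{a+1}/3)^v$. By Step~5, the fraction of them that give a plan of type $(a,b,t)$ is at most
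\[
2^{\Lambda m}\,r^{-|\Phi|/2},
\]
where $\Lambda=O(T^3)$ does not depend on $r$. As $|\Phi|\geq m/(1600\,\gamma Bh_T^2)$, for large $r$ this is less than $T^{-3}$.

So the plans of any one type form less than the fraction $T^{-3}$ of all plans. There are at most $T^3$ types, and every plan has one, contradiction.
$\Box$

\medskip
\Proof (of Proposition~\ref{prop.main}) \
Play against $\M'$ with the plan of Lemma~\ref{lemma.plan}. Lemma~\ref{lemma.nsto} gives the NSTO property, item~1 and the bound on the overlap. The size is at most $c_0m$ plus twice the number of distinct nodes inspected. During the play $\M'$ halts or makes $dm$ steps. So it simulates the whole run of $\M$, or $\Omega(dm)$ of its steps. Store $E_0$ and $E_1$ as described in Section~\ref{sec.adversary}. The simulated steps are then common to the runs of $\M$ on both heaps.
$\Box$

\medskip
\Proof (of Theorem~\ref{th.main}) \
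Only the lower bound remains, and we may assume that $n$ is large. Take the greatest $m=r^{10}$, with $r$ a power of two, such that $2cm\leq n$. So $m=\Theta(n)$, and the condition on $w$ in Proposition~\ref{prop.main} holds. Let $d$ be the greatest power of two not exceeding $\min\{\varepsilon\,\alpha(m),\,N/(4m)\}$. Then $d\geq2$.

The equations $E_0,E_1$ are NSTO, with overlap at most $n$ and size at most $cm+2dm\leq N$. A correct machine gives different answers for them, so its two runs are not identical. Hence it makes at least $dm/c=\Omega(\min\{N,\,n\,\alpha(n)\})$ steps.
$\Box$

\medskip
The equations of the adversary are large only if the machine reads much of them. This gives a bound in terms of the size alone.

\begin{corollary}
\label{cor.local}
Fix a constant $\lambda$, and let $2\log N\leq w\leq\kappa\log N$. Assume that on each NSTO equation stored in its heap a deterministic machine gives the right answer, and reads at most $\lambda(n+1)$ distinct records, where $n$ is the overlap. Then on some NSTO equation of size at most $N$ it makes $\Omega(N\alpha(N))$ steps.
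\end{corollary}

\Proof
Apply Proposition~\ref{prop.main} with the greatest $m$ such that $cm+2\lambda(cm+1)\leq N$, and the greatest $d\leq\varepsilon\,\alpha(m)$. By the assumption, $\rho\leq\lambda(cm+1)$. So both equations have size at most $N$, and the machine makes at least $dm/c$ steps on them.
$\Box$

\medskip
The assumption on reading holds for any algorithm that descends only into pairs of distinct nodes which it has found necessary to unify. No strategy of selecting equations, and no data structure, makes such a deterministic algorithm linear.

\section{Conclusions}

For deterministic machines with words of $O(\log n)$ bits, we have found what is gained in the worst case from knowing that the occur-check is not needed. The time of one unification drops from $\Theta(N)$ to $\Theta(\min\{N,\,n\,\alpha(n)\})$. The bound is the same whether one knows that every run of MMA avoids the occur-check, that some run does, or only that the equation is safe. So the weaker condition of \cite{Dra21} costs nothing in efficiency compared with NSTO.

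In this model the factor $\alpha$ in Huet's algorithm cannot be removed by a better implementation. The algorithm of Paterson and Wegman avoids it by reading the terms beyond their overlap, and by Corollary~\ref{cor.local} every linear algorithm has to do so.

Two questions are not settled here. Our adversary adapts to the machine, so the proof says nothing about randomized algorithms. Also, for equations that are not safe the lower bound carries over to unification of infinite terms, but the upper bound $O(N)$ does not. We do not know whether a clash in the closure of an arbitrary equation can be detected in time linear in its size.

\end{document}
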